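\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lz}{\mathcal{L}_0}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\Cbar}{\overline{C}}
\newcommand{\e}{\varepsilon}
\newcommand{\eins}{\boldsymbol{1}}

\title{\textbf{A short note on decision lists and denseness in machine
learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

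\begin{document}
\maketitle

\begin{abstract}
Consistency proofs for learning methods usually require a function class that
can approximate every measurable function. Christmann, Dumpert, and Xiang
showed that, for convergence in probability and Hilbert space valued
functions, it is enough to approximate the continuous functions. They combined
Lusin's theorem with Dugundji's extension theorem. This note gives a short
proof from first principles. It rests on one observation about decision lists,
which is applied twice: first to pass from closed sets to Borel sets, and then
to approximate the given function. Regularity of measures, extension theorems,
Dynkin's theorem, and convergence theorems for integrals are not needed.
\end{abstract}

\noindent{\bf Key words and phrases.} Denseness; convergence in probability;
decision list; decomposable set; universal kernel; universal consistency.

\section{Introduction}\label{intro}

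A learning method typically selects its predictor from a class $\cF$ of
functions on an input space $\cX$, for instance from a reproducing kernel
Hilbert space (RKHS). Its risk is then compared with the Bayes risk, which is
an infimum over all measurable functions. For universal consistency one
therefore needs to know that little is lost by the restriction to $\cF$, see
e.g., \citet{SC2008}.

\citet[Thm.~4.2]{CDX2016} gave the following criterion for functions from a
complete separable metric space $\cX$ into a separable Hilbert space $\cH$. If
$\cF$ contains a set that is dense in the continuous functions with respect to
convergence in probability, then $\cF$ is dense in the measurable functions in
the same sense. The aim of the present note is to prove this criterion as
simply as possible. The proof works without change for every metric space
$\cX$ and every separable normed space $\cH$.

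The idea is easy to describe. Consider a rule of the form
\[
 \text{if } x\in A_1 \text{ use } u_1,\quad
 \text{else if } x\in A_2 \text{ use } u_2,\quad\ldots,\quad
 \text{otherwise use } u_0 .
\]
Borrowing a term from \citet{Rivest1987}, we call it a decision list. An
infinite list agrees with its long finite sections outside sets of small
probability. Thus, if switching between two functions along any one of the
sets $A_i$ preserves approximability by continuous functions, then so does the
whole list. The choice $u_1=u_2=\cdots$ shows that the sets along which one
may switch are stable under countable unions, and this leads from closed sets
to all Borel sets. The choice of constant functions $u_i$ then approximates an
arbitrary measurable function.

The approximation of measurable functions by continuous ones is a classical
subject. \citet{Wisniewski1994} proved that a measurable map from a metric
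space with a finite Borel measure into a separable Banach space with the
approximation property is almost everywhere a limit of continuous maps. This
already implies the criterion. \citet{Kawabe1996} removed the approximation
property. We refer to \citet{Nowak1995} and \citet{Khurana2003} for further
generalizations, and to \citet{Kubis} and \citet{SerieysTrouve2025} for range
spaces without linear structure. Hence no novelty is claimed for the
statements below. The contribution is the proof.

The note is organized as follows. Section~\ref{kernel} recalls the motivating
notion of a universal kernel. Section~\ref{known} compares our argument with
the standard proofs and names the ideas taken from earlier work.
Section~\ref{result} contains Theorem~\ref{thm.main} and its proof, which does
not depend on the other sections.

\section{Kernels}\label{kernel}

An RKHS over $\cX$ is a Hilbert space $H$ of real-valued functions on $\cX$ in
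which all point evaluations are continuous. Its kernel $k$ is determined by
$g(x)=\langle g,k(\cdot,x)\rangle_H$ for $g\in H$ and $x\in\cX$. The following
notion is due to \citet{Steinwart2001}.

\begin{definition}
Suppose that $\cX$ is a compact metric space and that $k$ is continuous. Then
$k$ is \emph{universal} if every continuous function $\cX\to\R$ is a uniform
limit of elements of $H$.
\end{definition}

Gaussian RBF kernels on compact subsets of $\R^d$ have this property, see
\citet[Cor.~4.58]{SC2008}. The criterion of \citet{CDX2016} asks for less,
since it replaces uniform limits by limits in probability.

\section{Lusin's theorem, regularity, and Dynkin systems}\label{known}

A proof of the criterion has two tasks. It must get from closed sets to Borel
sets, and from sets to functions. The proofs known to us follow one of three
routes, each of which handles the two tasks by different arguments.

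\begin{enumerate}
\item \emph{Lusin's theorem and extension.} One first shows that a finite
Borel measure on a metric space is regular, see
\citet[Thm.~1.1]{Billingsley1999}. Regularity yields Lusin's theorem;
\citet{LoebTalvila2004} give a very short deduction. The continuous
restriction obtained in this way is extended to $\cX$ by the theorem of
\citet{Dugundji1951}. This is the route of \citet{CDX2016}.

\item \emph{Simple functions and regularity.} One approximates the given
function by a simple function, its level sets by closed sets using regularity,
and their indicators by continuous functions. Finally one adds up the errors.
This is the usual textbook proof. Versions for $L_p$ spaces can be found in
\citet{Mathlib} and in \citet[Sections~5 and~6]{SerieysTrouve2025}.

\item \emph{Dynkin systems.} One checks that the closure of the continuous
functions is a vector space and is stable under pointwise limits. Dynkin's
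$\pi$--$\lambda$ theorem, or an additional check of stability under products,
puts all Borel indicators into the scalar closure. Approximation by simple
functions finishes the proof, compare \citet[Thm.~11.6]{Kechris1995}. A dual
variant uses orthogonal projection in $L_2$, the uniqueness theorem for
measures, and truncation.
\end{enumerate}

Our proof is closest to the third route. The difference lies in the question
asked about a set $A$. Instead of asking whether $\eins_A$ is approximable, we
ask whether switching along $A$ preserves approximability. Switches can be
nested, so overlapping sets cause no difficulty, and neither Dynkin's theorem
nor sums and products in the closure are required. Moreover, forming a
countable union and discretizing a function become the same operation, so one
argument does both tasks. The only limit theorem from measure theory that
remains is that $\mu(E_n)\to0$ if $E_n\downarrow\emptyset$.

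The individual ingredients are well known. Showing that a family of good sets
is a $\sigma$-algebra and cutting off with the distance to a closed set are
classical devices, see e.g., \citet[Thms.~1.1 and~1.2]{Billingsley1999}.
Replacing $f(x)$ by the first nearby member of a dense sequence is familiar
from proofs of Pettis' measurability theorem. In set-valued analysis,
stability under switching along all measurable sets is called
\emph{decomposability}, see \citet{HiaiUmegaki1977}, and the passage from
finitely many to countably many switches is standard there. We have not seen
these ingredients combined as they are below.

\section{Result}\label{result}

Let $(\cX,d_\cX)$ be a metric space, $\mu$ be a probability measure on its
Borel $\sigma$-algebra $\B_\cX$, and $(\cH,\|\cdot\|)$ be a normed space with
a dense sequence $(h_i)_{i\ge1}$. We write $\Lz(\cX,\cH)$ for the Borel
measurable functions and $C(\cX,\cH)$ for the continuous functions from $\cX$
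to $\cH$. Let $\psi:[0,\infty)\to[0,1]$ be nondecreasing and subadditive with
$\psi(0)=0$, and put
\begin{equation}\label{def.dpsi}
  d_\psi(u,v):=\int\psi\bigl(\|u-v\|\bigr)\,d\mu,
  \qquad u,v\in\Lz(\cX,\cH).
\end{equation}
The integrand is measurable, as $\|u-v\|=\inf_i(\|u-h_i\|+\|v-h_i\|)$.
Monotonicity and subadditivity give
$\psi(\|u-w\|)\le\psi(\|u-v\|)+\psi(\|v-w\|)$, so $d_\psi$ is a pseudometric.
Let $\Cbar$ be the $d_\psi$-closure of $C(\cX,\cH)$ in $\Lz(\cX,\cH)$.

The \emph{decision list} with tests $A_1,A_2,\ldots\in\B_\cX$ and entries
$u_0,u_1,\ldots\in\Lz(\cX,\cH)$ is the function
\[
  w(x):=\begin{cases}
    u_i(x) & \text{if $i$ is the smallest index with } x\in A_i,\\
    u_0(x) & \text{if there is no such index.}
  \end{cases}
\]
It is measurable, because it agrees with a measurable function on each cell of
a countable Borel partition.

\begin{lemma}\label{lem.list}
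A decision list whose entries belong to $\Cbar$ belongs to $\Cbar$.
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma \ref{lem.list}}]
Write $[u,v]_A$ for the function that equals $u$ on $A$ and $v$ elsewhere, and
let
\[
  \cS:=\bigl\{A\in\B_\cX \,:\, [u,v]_A\in\Cbar
       \text{ for all } u,v\in\Cbar\bigr\}.
\]

\emph{Step 1: the assertion holds if all tests belong to $\cS$.} Working from
the inside out, we see that
\[
  w_n:=[u_1,[u_2,\ldots,[u_n,u_0]_{A_n}\ldots]_{A_2}]_{A_1}\in\Cbar .
\]
The list $w$ agrees with $w_n$ outside
$E_n:=\bigcup_{i\ge1}A_i\setminus\bigcup_{i\le n}A_i$, and
$E_n\downarrow\emptyset$. Hence $d_\psi(w,w_n)\le\mu(E_n)\to0$, and so
$w\in\Cbar$.

\emph{Step 2: $\cS=\B_\cX$.} Clearly $\emptyset\in\cS$. Exchanging $u$ and $v$
shows that $\cS$ is stable under complements. Step~1 with $u_0=v$ and
$u_1=u_2=\cdots=u$ shows that it is stable under countable unions. Thus $\cS$
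is a $\sigma$-algebra, and it remains to show that it contains every closed
set $A\ne\emptyset$. Let $u,v\in\Cbar$. For $p,q\in C(\cX,\cH)$ and $n\ge1$,
the continuous function
\[
  g:=p+\min\{1,\,n\,d_\cX(\cdot,A)\}\,(q-p)
\]
equals $p$ on $A$ and equals $q$ where $d_\cX(\cdot,A)\ge1/n$. Since $A$ is
closed, the remaining points form the set $R_n:=\{0<d_\cX(\cdot,A)<1/n\}$.
Therefore
\[
  d_\psi\bigl([u,v]_A,\,g\bigr)\le d_\psi(u,p)+d_\psi(v,q)+\mu(R_n).
\]
As $u,v\in\Cbar$ and $R_n\downarrow\emptyset$, we can make the right-hand side
arbitrarily small by the choice of $p$, $q$, and $n$. Hence $A\in\cS$.
\end{proof}

The lemma is all that we need for the criterion.

\begin{theorem}\label{thm.main}
Let $\cX$ and $\cY$ be metric spaces, $\cH$ be a separable normed space, and
$\PP$ be a Borel probability measure on $\cX\times\cY$ with marginal
distribution $\mu$ on $\cX$. Let $\psi$ be as above and continuous at $0$, and
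define $d_\psi$ by \eqref{def.dpsi}. If $\cF\subset\Lz(\cX,\cH)$ contains a
$d_\psi$-dense subset of $C(\cX,\cH)$, then for every $f\in\Lz(\cX,\cH)$ and
every $\e>0$ there is a function $g\in\cF$ with
\[
  d_\psi(f,g)<\e .
\]
\end{theorem}

Integrating a function of $x$ with respect to $\PP$ is the same as integrating
it with respect to $\mu$, so \eqref{def.dpsi} is the distance used by
\citet{CDX2016}. Their Theorem~4.2 is the case in which $\cX$ and $\cY$ are
complete and separable, $\cH$ is a Hilbert space, and $\psi$ is continuous
with $\psi(t)>0$ for $t>0$.

\begin{proof}[\textbf{Proof of Theorem \ref{thm.main}}]
For $\delta>0$, the Borel sets $A_i:=\{\|f-h_i\|<\delta\}$ cover $\cX$. The
decision list $s_\delta$ with these tests and the constant entries $u_0=0$,
$u_i=h_i$ therefore satisfies $\|f-s_\delta\|<\delta$ everywhere.
Lemma~\ref{lem.list} gives $s_\delta\in\Cbar$, and
$d_\psi(f,s_\delta)\le\psi(\delta)\to0$ as $\delta\to0$. Hence $f\in\Cbar$. By
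assumption the closure of $\cF$ contains $C(\cX,\cH)$, so it contains $\Cbar$
and in particular $f$.
\end{proof}

We close with two examples. The first recovers the application to kernels
given by \citet{CDX2016}. The second shows that the lemma also yields the
stronger intermediate statement which they obtain from the theorems of Lusin
and Dugundji.

\begin{example}
Let $H$ be the RKHS of a universal kernel on a compact metric space $\cX$. Fix
$M>0$ and take $\psi(t)=\min\{1,t/(2M)\}$. Since
$d_\psi(u,v)\le\|u-v\|_\infty/(2M)$, Theorem~\ref{thm.main} shows that $H$ is
dense in $\Lz(\cX,\R)$ for every $\PP$.

Now let $L:\cX\times\cY\times\R\to[0,\infty)$ be a measurable loss function
with Lipschitz constant $|L|_1$ in its last argument, and put
$\cR_{L,\PP}(f):=\int L(x,y,f(x))\,d\PP(x,y)$. Denote by $\hat g$ the function
$g\in H$ clipped to $[-M,M]$. For measurable $f:\cX\to[-M,M]$ we have
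$|\hat g-f|\le 2M\psi(|g-f|)$, and thus
\[
  \cR_{L,\PP}(\hat g)\le\cR_{L,\PP}(f)+2M\,|L|_1\,d_\psi(f,g).
\]
Consequently the infimum of the risk over the clipped elements of $H$ equals
its infimum over all measurable functions with values in $[-M,M]$.
\end{example}

\begin{example}
Let $\cH$ be a separable Banach space, $f\in\Lz(\cX,\cH)$, and $\e>0$. Then
there is a continuous function $F$ with $\mu(f\ne F)<\e$.

Indeed, Lemma~\ref{lem.list} does not require $\psi$ to be continuous. It
applies to $\psi=\eins_{(0,\infty)}$, for which $d_\psi(u,v)=\mu(u\ne v)$. With
$s_\delta$ as in the proof of Theorem~\ref{thm.main}, it provides continuous
functions $g_n$ with $\mu(g_n\ne s_{2^{-n}})<\e2^{-n}$, $n\ge1$. Outside a set
$N$ with $\mu(N)<\e$ we then have $\|f-g_n\|<2^{-n}$ for all $n$. Put
\[
  F:=g_1+\sum_{n=1}^\infty
     \frac{g_{n+1}-g_n}{\max\{1,\,2^{n-1}\|g_{n+1}-g_n\|\}}\,.
\]
The $n$-th summand is continuous and has norm at most $2^{1-n}$, so the series
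converges uniformly and $F$ is continuous. Outside $N$ every denominator
equals $1$, the series telescopes, and $F=\lim_n g_n=f$.
\end{example}

\end{document}
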